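# Polynomial-size optimality conditions with unique smooth multipliers for trilevel and bilevel problems with a convex lower level under Slater's condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The KKT approach replaces a convex lower-level problem by its optimality conditions and treats the multipliers as variables. Without linear independence the multipliers can jump. This creates false local minimizers and can destroy the Aubin property and the lower semicontinuity of solution maps. We show that the defect can be removed at polynomial cost. For each fixed $k$ we construct a polynomial-size system of quadratic equations and inequalities in the lower-level gradients, the constraint values and some auxiliary variables. For every differentiable convex lower level with inequality constraints and Slater's condition, the system is solvable exactly at the optimal points. Its solution is unique and is a $C^k$ function of these gradients and values. We then prove that any integer quadratic system with a locally closed projection can be rewritten, in polynomial time, so that its auxiliary variables depend lower semicontinuously on the remaining ones. This covers convex second-order cone and semidefinite lower levels under Slater's condition. The constructions use doubly exponentially small numbers and are not proposed as numerical methods.

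*Keywords:* Pessimistic trilevel optimization, bilevel programming, KKT reformulation, implicit variables, Aubin property.

*2020 MSC:* 90C33, 90C31, 90C46, 14P10.

## 1. Introduction

In a trilevel optimization problem three decision makers act in turn, each anticipating the optimal reactions of those who follow. Li, Wan, Chen and Zhao [15] study the pessimistic model

$$\min_{x\in X}\ \max_{y,z}\{f_1(x,y,z):(y,z)\in\psi(x)\}, \tag{1.1}$$

in which $\psi(x)$ consists of the minimizers of the middle-level problem

$$\min_{y,z}\{f_2(x,y,z): g_2(x,y,z)\le0,\ z\in\psi(x,y)\}, \tag{1.2}$$

and $\psi(x,y)$ consists of the minimizers of the lower-level problem

$$\min_z\{f_3(x,y,z): g_3(x,y,z)\le0\}. \tag{1.3}$$

Here $X\subset\mathbb R^n$, $y\in\mathbb R^m$, $z\in\mathbb R^p$, and $g_3$ has $q$ components. For fixed $x$, (1.2)–(1.3) is an optimistic bilevel problem, so our results apply to such problems as well.

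Following Bard [2], the authors of [15] take (1.3) to be convex, assume Slater's condition, and replace (1.3) by its KKT conditions. The Lagrange multiplier becomes a middle-level variable, and $\psi$ becomes a map $\psi_{kkt}$ with values in a larger space. Their optimality condition assumes the Aubin property of $\psi_{kkt}$, and their existence theorem assumes its lower semicontinuity [15, Theorems 3.9 and 4.2]. Both assumptions can fail for a linear problem in which $\psi$ itself is Lipschitz (Example 3.6).

The same difficulty is well known with two levels. Dempe and Dutta [8] asked whether bilevel programming is a special case of programming with complementarity constraints. They showed that, even under Slater's condition, the KKT reformulation has local minimizers that do not come from local minimizers of the bilevel problem. Linear independence of the active gradients rules this out; see [4, 21]. Related failures occur for pessimistic problems [1] and for reformulations based on duality [9]. Benko and Mehlitz [4] identify this as a general drawback of making implicit variables explicit. Levin, Kileel and Boumal [14] show that a parametrization preserves local minimizers for all objectives exactly when it is an open map. Reformulations by value functions or normal cones avoid the problem, but their constraints are not explicit.

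We ask whether the defect is inherent in short explicit optimality conditions, or belongs only to the KKT conditions. By *multipliers* we mean all auxiliary variables of such a condition. There are two main results.

1. **Unique smooth multipliers** (Theorems 3.4 and 3.5). Fix $k\ge1$. A quadratic system, depending only on $p,q,k$ and computable in time polynomial in $p+q$, characterizes optimality in every differentiable convex problem (1.3) satisfying Slater's condition. Its solution is unique and is a $C^k$ function of $(\nabla_zf_3,\nabla_zg_3,g_3)$. For $C^2$ data, the resulting reformulation preserves local and global minimizers, normal-cone stationarity, lower semicontinuity and the Aubin property, each in both directions.

2. **Lower semicontinuous multipliers in general** (Theorem 4.4). Let a set be the projection of the solution set of an integer quadratic system. If the set is locally closed, one can compute in polynomial time another such description for which the projection is open. Local closedness is necessary.

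The size bound is the substance of both results. A closed semialgebraic set is a finite union of basic closed sets [5, Theorem 2.7.2], so it is the zero set of a piecewise polynomial $C^k$ function. This gives a reformulation, but no polynomial bound on its size. Short branch-free formulas are known for some piecewise linear optimal value functions with a fixed constraint matrix [11, 22]. In our setting the matrix $\nabla_zg_3$ varies. A short formula would then decide homogeneous linear feasibility in polynomially many real operations, and no such algorithm is known (compare Smale's ninth problem [18]). We therefore use equations with a unique solution instead of formulas.

The common tool is Theorem 3.1. Consider a semialgebraic test that becomes exact once its tolerance is small enough, where "small enough" depends on the $d$ input parameters in an uncontrolled way. Under a Lipschitz assumption, the theorem shows that $2d+1$ adaptively chosen tolerances always suffice.

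Several ingredients are borrowed. The scaling equation (3.4) was related to linear programming by Khachiyan and Kalantari [12]. Projection onto a guessed face is the termination device of Mehrotra and Ye [16], and jumping between finitely many critical scales is in the spirit of Vavasis and Ye [20]. The replacement of infinitesimals by repeated squaring follows [6, 13]. The first step in the proof of Theorem 3.1 is a relative of Abhyankar's bound on the rank of a valuation. Lemma 4.1 is an instance of Ekeland's principle [10].

Section 2 collects definitions and quoted results. Section 3 constructs the smooth multipliers and applies them to (1.1)–(1.3). Section 4 treats general quadratic systems, and Section 5 concludes.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $t_+=\max\{t,0\}$.

**Definition 2.1** ([17]). Let $\Xi$ be a set-valued map defined on a subset $P$ of a Euclidean space.

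(i) $\Xi$ is *lower semicontinuous* at $\bar\xi\in P$ if, for every $\bar w\in\Xi(\bar\xi)$ and every sequence $\xi^\nu\to\bar\xi$ in $P$, there are $w^\nu\in\Xi(\xi^\nu)$, for large $\nu$, with $w^\nu\to\bar w$.

(ii) $\Xi$ has the *Aubin property* around a point $(\bar\xi,\bar w)$ of its graph if there is $L$ such that $\operatorname{dist}(w,\Xi(\xi'))\le L|\xi-\xi'|$ for all $\xi,\xi'\in P$ near $\bar\xi$ and all $w\in\Xi(\xi)$ near $\bar w$.

**Definition 2.2.** A *quadratic system* is a finite list of conditions $P=0$ or $P\ge0$, where the $P$ are integer polynomials of degree at most two. A *formula* is a prenex first-order formula over the reals whose atoms are such conditions or strict inequalities of the same kind. The *size* of a system or formula is its length in bits.

Complementarity conditions between linear expressions are quadratic systems. The following operations can be expressed by quadratic systems whose new variables are uniquely determined:

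- sums, products, reciprocals of nonzero numbers, and nonnegative square roots;
- the power $t^N$ and the constant $2^{-N}$, by $O(\log N)$ multiplications;
- the function $w=t_+^\kappa$ for odd $\kappa$, by $0\le w\perp w-t^\kappa\ge0$.

Conditions of degree at most four can be made quadratic by naming the products of pairs of variables. The new variables are polynomials in the old ones, so this preserves uniqueness, smoothness and lower semicontinuity of solutions.

**Proposition 2.3** ([3, Theorem 14.16]). *There is an absolute constant $c$ with the following property. A set defined by a formula of size $s\ge2$ with at most two blocks of quantifiers is a Boolean combination of sign conditions on finitely many integer polynomials, whose degrees and coefficient bit lengths are at most $2^{s^c}$.*

**Proposition 2.4.** *Let $Z$ be a nonempty compact semialgebraic set and let $\phi:Z\to(0,\infty)$ be semialgebraic, with $\inf\phi=0$. Then there are a nonempty compact semialgebraic set $Y\subset Z$ with $\dim Y<\dim Z$, and constants $\gamma,N>0$, such that $\phi\ge\gamma\operatorname{dist}(\cdot,Y)^N$ on $Z$.*

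*Proof.* Decompose $Z$ into finitely many cells on which $\phi$ is continuous. Let $Y$ be the union of the closures of the cells of dimension less than $\dim Z$ and of the frontiers of the other cells. Then $Y$ is compact, $\dim Y<\dim Z$, and $\phi$ is continuous on $Z\setminus Y$. Since $\inf\phi=0$, the set $Y$ is nonempty. By [5, Proposition 2.6.4], the function $\operatorname{dist}(\cdot,Y)^N/\phi$ is bounded for some $N$. □

**Proposition 2.5** ([7]). *Let $G$ be a real polynomial of degree at most four in $b\ge2$ variables, and let $L=4\cdot9^{b-1}$. There is $\gamma>0$ such that*

$$|\nabla G(\lambda)|\ge\gamma\,G(\lambda)^{1-1/L}\qquad\text{whenever }|\lambda|\le2,\ 0<G(\lambda)<\gamma .$$

The inequality in [7] is local. The form above follows by covering the zeros of $G$ in the ball by finitely many neighborhoods.

**Proposition 2.6** ([19]). *For every real matrix $B$ there are vectors $\bar u\ge0$ and $\eta$ such that $B\bar u=0$, $B^\top\eta\ge0$, and all components of $\bar u+B^\top\eta$ are positive.*

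## 3. Optimality condition with unique smooth multipliers

We begin with the termination theorem. One may think of $\tau(\xi,\delta)$ as the error left by a test run on the input $\xi$ with tolerance $\delta$.

**Theorem 3.1.** *There is an absolute integer constant $c_1\ge1$ with the following property. Let $Z\subset\mathbb R^d$ be compact and semialgebraic, and let $\tau:Z\times(0,\frac12]\to\mathbb R$ satisfy:*

*(a) there are $C,L>0$ with $|\tau(\xi,\delta)-\tau(\xi',\delta)|\le C\delta^{-L}|\xi-\xi'|$ for all $\xi,\xi',\delta$;*

*(b) for each $\xi\in Z$, we have $\tau(\xi,\delta)\le0$ for all sufficiently small $\delta$;*

*(c) the set $\{(\xi,\delta,t):\xi\in Z,\ 0<\delta\le\frac12,\ 0<t\le\tau(\xi,\delta)\}$ is defined by an existential formula of size at most $s$, where $s\ge d+2$.*

*Put $R=2^{s^{c_1}}$ and $K=2d+2$. Then there are no $\xi\in Z$ and positive numbers $\delta_1,\dots,\delta_K$ with*

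$$\delta_1\le2^{-R},\qquad \delta_{i+1}\le\min\{\delta_i^R,\ \tau(\xi,\delta_i)\}\quad(1\le i<K). \tag{3.1}$$

*Proof.* **Step 1: unboundedly separated tolerances.** For integers $\nu\ge2$ put $\delta_{i,\nu}=2^{-\nu^i}$, so that $\delta_{i+1,\nu}=(\delta_{i,\nu})^\nu$. We prove the following claim by induction on $e\ge0$.

*If $Z'\subset Z$ is compact and semialgebraic with $\dim Z'\le e$, then there are no $\theta>0$ and $\xi^\nu\in Z'$ such that, for all large $\nu$,*

$$\tau(\xi^\nu,\delta_{i,\nu})\ge\theta\,\delta_{i+1,\nu}\qquad(1\le i\le2e+1). \tag{3.2}$$

Suppose that (3.2) holds. The function

$$\phi(\xi)=\inf\big(\{\delta:\tau(\xi,\delta)>0\}\cup\{\tfrac12\}\big)$$

is semialgebraic by (c) and positive by (b). Moreover, $\phi(\xi^\nu)\le\delta_{2e+1,\nu}\to0$. If $e=0$, then $Z'$ is finite and this is a contradiction.

If $e\ge1$, apply Proposition 2.4 on $Z'$. It gives a compact semialgebraic set $Y\subset Z'$ of dimension at most $e-1$, and points $\zeta^\nu\in Y$ with

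$$|\xi^\nu-\zeta^\nu|=O\big((\delta_{2e+1,\nu})^{1/N}\big)=O\big((\delta_{2e,\nu})^{\nu/N}\big).$$

For $i\le2e-1$, assumption (a) now yields

$$|\tau(\xi^\nu,\delta_{i,\nu})-\tau(\zeta^\nu,\delta_{i,\nu})|=O\big((\delta_{2e,\nu})^{\nu/N-L}\big)=o(\delta_{i+1,\nu}).$$

So the points $\zeta^\nu$ satisfy (3.2) with $e-1$ and $\theta/2$. This contradicts the induction hypothesis, and the claim follows.

**Step 2: a fixed separation suffices.** Define

$$T=\{\delta\in(0,\tfrac12]^K:\ \exists\,\xi\in Z\text{ with }\delta_{i+1}\le\tau(\xi,\delta_i)\text{ for all }i<K\}.$$

By (c) and Proposition 2.3, membership in $T$ is determined by the signs of finitely many nonzero integer polynomials of degree and coefficient bit length at most $D$, where $\log D$ is polynomial in $s$. Choose $c_1$ so that $R>(K+2)D$. With $\delta_0=\frac12$, put

$$\Omega=\{\delta:0<\delta_i\le\delta_{i-1}^R\ \ (1\le i\le K)\}.$$

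Let $P$ be one of these polynomials. Let $\alpha$ be its least exponent in the lexicographic order that compares the last coordinate first. If $\beta$ is another exponent of $P$ and $j$ is the last index at which the two differ, then $\beta_j>\alpha_j$. Hence, on $\Omega$,

$$\delta^\beta/\delta^\alpha\le\delta_j\,\delta_{j-1}^{-D}\le2^{D-R}.$$

The polynomial $P$ has at most $2^{DK}$ terms, with integer coefficients of modulus at most $2^D$. Since $2^{DK}2^D2^{D-R}<1$, the term with exponent $\alpha$ determines the sign of $P$ throughout $\Omega$.

Thus either $\Omega\subset T$ or $\Omega\cap T=\emptyset$. For $\nu\ge R$ the point $(\delta_{1,\nu},\dots,\delta_{K,\nu})$ lies in $\Omega$, so Step 1 with $e=d$ excludes the first case. The second case is the assertion. □

We apply this theorem to the closed set

$$\Sigma=\{B\in\mathbb R^{a\times b}:\ Bu=0\text{ for some }u\ge0,\ u\ne0\}. \tag{3.3}$$

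Fix $k\ge1$ and an odd integer $\kappa>k$, so that $t_+^\kappa$ is of class $C^k$. Up to the end of Theorem 3.4, "polynomial" refers to $a+b$, with $k$ fixed. For a matrix $B$ and $\delta>0$ we define a test in three stages.

*Scaling.* Put $Q=I+\delta^{-4}B^\top B$. The strongly convex function $\frac12\lambda^\top Q\lambda-\sum_j\log\lambda_j$ has a unique minimizer $\lambda=\lambda(B,\delta)$. It is the unique solution of

$$\lambda\ge0,\qquad\lambda_j(Q\lambda)_j=1\quad(1\le j\le b). \tag{3.4}$$

By the implicit function theorem, $\lambda$ is smooth in $(B,\delta)$. Summing (3.4) gives

$$|\lambda|^2+\delta^{-4}|B\lambda|^2=b. \tag{3.5}$$

*Projection.* Let

$$\chi(t)=\frac{(t-1)_+^\kappa}{(t-1)_+^\kappa+(2-t)_+^\kappa},$$

which is $0$ for $t\le1$ and $1$ for $t\ge2$. Let $\beta_1^\top,\dots,\beta_a^\top$ be the rows of $B$. Starting from $P_0=\operatorname{diag}(\chi(\lambda_j/\delta))$, define

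$$r_l=P_{l-1}\beta_l,\qquad P_l=P_{l-1}-\frac{r_lr_l^\top}{|r_l|^2+(\delta-|r_l|^2)_+^\kappa}\qquad(1\le l\le a). \tag{3.6}$$

*Residual.* Put $u=P_a\lambda$ and

$$\tau(B,\delta)=|Bu|^2+\sum_j(-u_j)_+^\kappa+\Big(\delta-\sum_ju_j\Big)_+^\kappa. \tag{3.7}$$

**Lemma 3.2.** *If $B\notin\Sigma$, then $\tau(B,\delta)>0$ for all $\delta>0$. If $B\in\Sigma$, then $\tau(B,\delta)=0$ for all sufficiently small $\delta>0$.*

*Proof.* If $\tau=0$, then $Bu=0$, $u\ge0$ and $u\ne0$. This proves the first assertion.

Now fix $B\in\Sigma$, and take $\bar u,\eta$ from Proposition 2.6. The support $J$ of $\bar u$ is nonempty, because $B^\top\eta>0$ is impossible for $B\in\Sigma$. Since $Q\bar u=\bar u$, equations (3.4) and (3.5) give

$$\sum_j\bar u_j/\lambda_j=\bar u^\top Q\lambda=\bar u^\top\lambda\le\sqrt b\,|\bar u|.$$

So for $j\in J$, the numbers $\lambda_j$ are bounded below by a positive constant independent of $\delta$. For $j\notin J$ we have $(B^\top\eta)_j>0$ and

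$$\lambda_j(B^\top\eta)_j\le\eta^\top B\lambda\le\sqrt b\,|\eta|\,\delta^2,$$

so $\lambda_j=O(\delta^2)$.

Let $W_l$ be the space of vectors supported in $J$ and orthogonal to $\beta_1,\dots,\beta_l$, and let $\Pi_l$ be the orthogonal projector onto it. The two estimates show that $P_0=\Pi_0$ for small $\delta$. If $P_{l-1}=\Pi_{l-1}$, then $r_l=\Pi_{l-1}\beta_l$ does not depend on $\delta$. Either $r_l=0$, or $|r_l|^2\ge\delta$ for small $\delta$. In both cases (3.6) gives $P_l=\Pi_l$.

Hence $u=\Pi_a\lambda$ for small $\delta$. In particular, $Bu=0$ and $u$ vanishes outside $J$. Since $B$ is injective on $W_0\cap W_a^\perp$,

$$|\Pi_0\lambda-u|=O(|B\Pi_0\lambda|)=O(\delta^2).$$

So the numbers $u_j$, $j\in J$, also stay above a positive constant as $\delta\to0$. All three terms in (3.7) therefore vanish for small $\delta$. □

Let $v(B,\delta)\in\mathbb R^h$ list $\lambda$ and all intermediate quantities in (3.4), (3.6) and (3.7), computed one operation at a time. Take $\tau/(1+\tau)$ as its last component. By the remarks after Definition 2.2, for $\delta>0$ this vector is the unique solution $v$ of a quadratic system $\mathcal Q(B,\delta,v)$, which can be written down in polynomial time. The map $v(B,\delta)$ is $C^k$ for $\delta>0$.

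**Lemma 3.3.** *One can compute in polynomial time an integer $N$ such that all partial derivatives of orders $0,\dots,k$ of all components of $v$ have modulus at most $\delta^{-N}$ when $|B|\le1$ and $0<\delta\le\frac12$.*

*Proof.* Say that a function has *exponent* $N\ge1$ if it satisfies these bounds. Constant factors can be absorbed into the exponent, since $\delta^{-1}\ge2$. Below, $C$ denotes constants depending only on $k$ and $\kappa$.

We have $|\lambda|\le\sqrt b$ and $1/\lambda_j=(Q\lambda)_j\le2\sqrt b\,\delta^{-4}$. Apply a derivative $\partial^\alpha$ of order between $1$ and $k$ to the identity $Q\lambda=(1/\lambda_j)_j$. This expresses

$$\big(Q+\operatorname{diag}(\lambda_j^{-2})\big)\,\partial^\alpha\lambda$$

as a polynomial in the derivatives of $Q$, the numbers $1/\lambda_j$, and the derivatives of $\lambda$ of lower order. In each component the degree and the coefficients are at most $C$, and there are at most $Cb$ terms. The matrix on the left has an inverse of operator norm at most one. By induction, all derivatives of $\lambda$ up to order $k$ are bounded by $(b/\delta)^C$. So $\lambda$ has exponent $C(b+1)$.

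The other components arise from $B$, $\delta$, $\lambda$ and the constants $1,2$ by polynomially many operations. Each is a sum, a difference, a product, the map $t\mapsto t_+^\kappa$, or the reciprocal of a function that is at least $\delta^{2\kappa}$. Indeed, the denominator in (3.6) is at least $(\delta/2)^\kappa$, and that of $\chi$ is at least $2^{-\kappa}$. By the product and chain rules, each operation multiplies the largest exponent so far by at most $C$. This gives $N$ with $\log N$ polynomial. □

We can now prove the first main result.

**Theorem 3.4.** *Fix $k\ge1$. In time polynomial in $a+b$ one can construct a quadratic system $\mathcal C(B,\mu)$ with the following properties.*

*(i) The system has a solution $\mu$ if and only if $B\in\Sigma$.*

*(ii) The solution is unique, and it equals $\mu(B)$ for a $C^k$ map $\mu(\cdot)$ defined on all of $\mathbb R^{a\times b}$.*

*Proof.* Put $Z=\{B\in\Sigma:|B|\le1\}$. By Lemmas 3.3 and 3.2, the function (3.7) satisfies (a) and (b) of Theorem 3.1 on $Z$. By (3.3) and the system $\mathcal Q$, it satisfies (c) with polynomial $s$. Let $R$ and $K=2ab+2$ be given by that theorem, and put $H=R+N+k+h+2$.

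On the open set $|B|<1$, $\delta<\frac12$, define

$$V(B,\delta)=\begin{cases}\delta^Hv(B,\delta),&\delta>0,\\0,&\delta\le0.\end{cases}$$

By Lemma 3.3, all derivatives of $V$ up to order $k$ are $O(\delta^2)$ as $\delta\downarrow0$, uniformly in $B$. So $V$ is $C^k$. The same lemma gives $|V|^2\le h\delta^{h+1}\le\delta$ for $\delta\ge0$.

We describe $V$ by a system $\widetilde{\mathcal Q}(B,\delta,V)$. It contains the conditions

$$\omega=\delta^H,\qquad|V|^2\le\delta .$$

For each condition $P(B,\delta,v)=0$ or $P(B,\delta,v)\ge0$ of $\mathcal Q$, it also contains the same condition on the polynomial $\omega^2P(B,\delta,V/\omega)$, which has degree at most four.

If $0<\delta<\frac12$ and $|B|<1$, the only solution is $V=V(B,\delta)$. If $\delta=0$, then $\omega=0$ and $V=0$ are forced. All other conditions then hold, since each of their terms contains $\omega$ or a component of $V$. So the only solution is again $V(B,\delta)$.

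Let $\mathcal C(B,\mu)$ consist of

$$(1+|B|^2)\widehat B=B,\qquad\delta_1=2^{-R}, \tag{3.8}$$

$$\widetilde{\mathcal Q}(\widehat B,\delta_i,V_i),\qquad\delta_{i+1}=\text{the last component of }V_i\qquad(1\le i<K), \tag{3.9}$$

$$\delta_K=0, \tag{3.10}$$

written in quadratic form. Here $\mu$ lists all variables other than $B$. Since $\log H$ is polynomial, the construction takes polynomial time.

We have $|\widehat B|\le\frac12$. By induction on $i$, conditions (3.8)–(3.9) have exactly one solution $\mu(B)$ for every $B$. In this solution $\delta_{i+1}=0$ if $\delta_i=0$, and otherwise

$$\delta_{i+1}=\delta_i^H\,\frac{\tau(\widehat B,\delta_i)}{1+\tau(\widehat B,\delta_i)}\in[0,\delta_i]. \tag{3.11}$$

The map $\mu(\cdot)$ is a composition of $C^k$ maps.

It remains to decide when (3.10) holds. If $B\notin\Sigma$, then $\widehat B\notin\Sigma$, and all $\delta_i$ are positive by Lemma 3.2. If $B\in\Sigma$, then $\widehat B\in Z$. Were $\delta_K$ positive, all $\delta_i$ would be positive and (3.11) would give (3.1). Theorem 3.1 excludes this. □

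We return to the trilevel problem. Take $a=p+1$, $b=q+1$ and

$$B(x,y,z)=\begin{pmatrix}\nabla_zf_3&\nabla_zg_3^1&\cdots&\nabla_zg_3^q\\0&g_3^1&\cdots&g_3^q\end{pmatrix}.$$

In place of the KKT reformulation of the middle level, consider

$$\min_{y,z,\mu}\ \{f_2(x,y,z):\ g_2(x,y,z)\le0,\ \ g_3(x,y,z)\le0,\ \ \mathcal C(B(x,y,z),\mu)\}. \tag{3.12}$$

Let $\widehat{\mathcal F}(x)$ and $\widehat\psi(x)$ be its feasible set and its solution set. Let $\mathcal F(x)$ be the feasible set of (1.2). We regard all these maps as defined on $X$.

**Theorem 3.5.** *Let $f_3(x,y,\cdot)$ and the $g_3^j(x,y,\cdot)$ be convex and differentiable on $\mathbb R^p$, and let $B(\cdot)$ be continuous. Assume that (1.3) satisfies Slater's condition at every $(x,y)$ with $x\in X$ for which some $z$ satisfies $g_2\le0$ and $g_3\le0$. Then the following hold.*

*(i) For each $x\in X$, forgetting $\mu$ is a homeomorphism from $\widehat{\mathcal F}(x)$ onto $\mathcal F(x)$. The local minimizers of (3.12) and (1.2) correspond one to one, and so do the global ones. Replacing $\psi$ by $\widehat\psi$ leaves the objective of (1.1) unchanged.*

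*(ii) $\widehat\psi$ is lower semicontinuous at a point if and only if $\psi$ is.*

*If in addition $f_3,g_3$ are $C^2$ and $f_2$ is differentiable, then also:*

*(iii) $\widehat\psi$ has the Aubin property around a point of its graph if and only if $\psi$ has it around the corresponding point.*

*(iv) At corresponding feasible points, $-\nabla_{y,z}f_2$ is a regular normal to $\mathcal F(x)$ if and only if $-\nabla_{y,z,\mu}f_2$ is a regular normal to $\widehat{\mathcal F}(x)$. The same holds for limiting normals.*

*Proof.* Let $x\in X$, $g_2\le0$ and $g_3\le0$. The relation $B(x,y,z)\in\Sigma$ says that

$$u_0\nabla_zf_3+\sum_ju_j\nabla_zg_3^j=0,\qquad\sum_ju_jg_3^j=0$$

for some nonzero $u\ge0$. This is the Fritz John condition, so it is necessary for $z\in\psi(x,y)$. If $u_0=0$, then $z$ minimizes the convex function $\sum_ju_jg_3^j$ with value zero, although this function is negative at a Slater point. So $u_0>0$, and by convexity the condition is also sufficient.

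Write $w=(y,z)$ and $\pi(x,w)=\mu(B(x,w))$. Theorem 3.4 gives

$$\widehat{\mathcal F}(x)=\{(w,\pi(x,w)):w\in\mathcal F(x)\},\qquad\widehat\psi(x)=\{(w,\pi(x,w)):w\in\psi(x)\}.$$

Since $\pi$ is continuous and the objectives do not involve $\mu$, (i) and (ii) follow.

Under the additional assumptions $\pi$ is $C^1$, hence locally Lipschitz. Suppose that $\psi$ has the Aubin property. An estimate $|w-w'|=O(|x-x'|)$ then gives $|\pi(x,w)-\pi(x',w')|=O(|x-x'|)$, so $\widehat\psi$ has the property too. Conversely, if $(x,w)$ is near the reference point, then $(x,w,\pi(x,w))$ is near its lift. We may apply the Aubin property of $\widehat\psi$ there and forget $\mu$. This proves (iii).

Finally, $(w,\mu)\mapsto(w,\mu-\pi(x,w))$ is a $C^1$ diffeomorphism of the whole space. It preserves $f_2$ and maps $\widehat{\mathcal F}(x)$ onto $\mathcal F(x)\times\{0\}$. Both normal cones transform by the chain rule under diffeomorphisms [17, Exercise 6.7]. The normals to $\mathcal F(x)\times\{0\}$ are the pairs whose first component is normal to $\mathcal F(x)$. This proves (iv). □

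The next example shows that the KKT reformulation has none of the properties (i)–(iii) in general.

**Example 3.6.** Let $n=m=p=1$, $X=[-1,1]$ and $f_2=0$. Let the middle-level constraint be $0\le y\le1$, and let the lower level be

$$\min_z\{-z:\ z-x\le0,\ z+x\le0\}.$$

Then $\psi(x)=[0,1]\times\{-|x|\}$ is Lipschitz. The Lagrange multiplier is $(1,0)$ for $x<0$ and $(0,1)$ for $x>0$. So $\psi_{kkt}$ is not lower semicontinuous at $0$, and it has the Aubin property at no point of its graph over $0$. By Theorem 3.5, $\widehat\psi$ has both properties everywhere.

Now replace $x$ by $y$ in the lower level, and let the middle level minimize $y$ over $[-1,1]$. The point $(y,z)=(0,0)$ is not a local minimizer. Together with the multiplier $(0,1)$ it is a local minimizer of the KKT reformulation, because nearby multipliers force $y\ge0$. Problem (3.12) has no such point.

**Remark 3.7.** The example also shows that no Lagrange multiplier can, in general, be a continuous function of $\mu$. One can nevertheless be read off from $\mu$. Let $i$ be the last index with $\delta_i>0$. Then $\tau(\widehat B,\delta_i)=0$, so the $u$-block of $V_i$ is a Fritz John multiplier.

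## 4. Existence theorem of lower semicontinuous multipliers

The projection step (3.6) uses the polyhedral structure of the orthant. We now give a construction for arbitrary auxiliary variables. It yields lower semicontinuity, but not uniqueness.

Let $\mathcal A(\xi,u)$ be a quadratic system, and put $S=\{\xi:\mathcal A(\xi,u)\text{ holds for some }u\}$. In this section "polynomial" refers to the size of $\mathcal A$. After introducing squared slack variables, we may assume that $\mathcal A$ consists of equations $P_j(\xi,u)=0$, with $u\in\mathbb R^{b-1}$ and $b\ge2$. For $\lambda=(\lambda_0,\lambda')\in\mathbb R^b$ define

$$F_\xi(\lambda)=(|\lambda|^2-1)^2+\frac{\sum_j\big(\lambda_0^2P_j(\xi,\lambda'/\lambda_0)\big)^2}{C_0(1+|\xi|^2)^2}.$$

This is a nonnegative quartic polynomial in $\lambda$. Choose the integer $C_0$, of polynomial bit length, so that the coefficients of $F_\xi$ lie in $[-3,3]$ for all $\xi$. Then

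$$\xi\in S\iff F_\xi(\lambda)=0\text{ for some }\lambda\text{ with }\lambda_0\ne0, \tag{4.1}$$

and $F_\xi(\lambda)<1$ implies $|\lambda|<2$. Put $M=16^b$, $d=\binom{b+4}{4}$ and $K=2d+2$.

When $\xi$ moves, we try to repair a zero of $F_\xi$ by descent. If the repair fails, it stops at a point with an unusually small gradient. We keep that point and begin a new certificate, stored at a smaller scale. Theorem 3.1 limits how often this can happen.

**Lemma 4.1.** *For all $\xi$ and $\bar\lambda$ there is $\lambda$ with*

$$F_\xi(\lambda)\le F_\xi(\bar\lambda),\qquad|\lambda-\bar\lambda|\le MF_\xi(\bar\lambda)^{1/M},\qquad|\nabla F_\xi(\lambda)|\le F_\xi(\lambda)^{1-1/M}.$$

*Proof.* Let $\lambda$ minimize the coercive function $MF_\xi^{1/M}+|\cdot-\bar\lambda|$. Comparison with $\bar\lambda$ gives the first two inequalities. If $F_\xi(\lambda)>0$, the gradient of $MF_\xi^{1/M}$ at $\lambda$ has norm at most one, which is the third inequality. If $F_\xi(\lambda)=0$, then $\nabla F_\xi(\lambda)=0$ because $F_\xi\ge0$. □

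**Lemma 4.2.** *One can compute in polynomial time an integer $R\ge2$ with the following property. There are no $\xi$ and $\lambda^1,\dots,\lambda^K$ such that $t_0=\frac12$ and $t_i=F_\xi(\lambda^i)$ satisfy*

$$0<t_i\le t_{i-1}^R,\qquad|\nabla F_\xi(\lambda^i)|\le2t_i^{1-1/M}\qquad(1\le i\le K).$$

*Proof.* Identify $Z=[-3,3]^d$ with the set of polynomials $G$ of degree at most four whose coefficients lie in $[-3,3]$. Define

$$\tau(G,\delta)=\max_{|\lambda|\le2}\ \min\Big\{G(\lambda)-\tfrac\delta2,\ \ 2\delta-G(\lambda),\ \ 3\delta^{1-1/M}-|\nabla G(\lambda)|\Big\}.$$

We check the assumptions of Theorem 3.1. The function $\tau$ is Lipschitz in $G$, uniformly in $\delta$, which gives (a).

If $\tau(G,\delta)>0$, there is $\lambda$ in the ball with $\delta/2<G(\lambda)<2\delta$ and $|\nabla G(\lambda)|<3\delta^{1-1/M}$. Since $M>4\cdot9^{b-1}$, Proposition 2.5 excludes this for fixed $G$ and small $\delta$. This gives (b).

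The inequality $t\le\tau(G,\delta)$ asserts the existence of a suitable $\lambda$, and $\delta^{1/M}$ takes only $4b$ square roots. So (c) holds with polynomial $s$.

Let $R$ be given by Theorem 3.1. Points as in the statement would give $\tau(F_\xi,t_i)\ge t_i/2\ge t_{i+1}$ for $1\le i<K$. Then $t_1,\dots,t_K$ would satisfy (3.1), which is impossible. □

**Lemma 4.3.** *One can compute in polynomial time an integer $N$ with the following property. If $S$ is locally closed and $\bar\xi\in S$, then there is $w_0>0$ such that, for all $\xi\in S$ near $\bar\xi$ and all $w\in(0,w_0)$, some $\lambda$ satisfies*

$$\lambda_0^2\ge w^N,\qquad F_\xi(\lambda)\le\tfrac12w^R,\qquad|\nabla F_\xi(\lambda)|\le F_\xi(\lambda)^{1-1/M}. \tag{4.2}$$

*Proof.* Choose a closed ball around $\bar\xi$ whose intersection $S_0$ with $S$ is compact. Let $A$ be the set of $(w,\eta)\in(0,1)\times(0,\infty)$ such that for every $\xi\in S_0$ there is $\bar\lambda$ with

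$$|\bar\lambda_0|>2\eta,\qquad F_\xi(\bar\lambda)<\tfrac12w^R,\qquad MF_\xi(\bar\lambda)^{1/M}<\tfrac12|\bar\lambda_0|. \tag{4.3}$$

Fix $w$ and $\xi\in S_0$. A zero given by (4.1) satisfies (4.3) for some $\eta>0$, and it continues to do so in a neighborhood of $\xi$. By compactness, $\eta(w)=\sup\{\eta:(w,\eta)\in A\}$ is positive. Also $\eta(w)\le1$, since $|\bar\lambda|<2$.

The set $A$ is defined by a formula of polynomial size with a universal block, for $(\xi,u)$, followed by an existential block. Treat the center and the radius of the ball as further free variables. By Proposition 2.3, $A$ is described by the signs of finitely many nonzero real polynomials in $(w,\eta)$ of degree at most $D$. Here $\log D$ is polynomial and independent of the ball.

The point $(w,\eta(w))$ lies on the boundary of $A$, so one of these polynomials vanishes there. After division by a power of $\eta$, each of them has the form $p_0(w)+\eta\,p_1(w,\eta)$ with $p_0\not\equiv0$. For small $w$, the number $|p_0(w)|$ is at least a positive multiple of $w^D$, while $p_1$ is bounded on $[0,1]^2$. Hence $\eta(w)>w^{D+1}$ for small $w$.

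So (4.3) can be met with $\eta=w^{D+1}$. Lemma 4.1, applied to $\bar\lambda$, now gives (4.2) with $N=2D+2$. □

**Theorem 4.4.** *From a quadratic system $\mathcal A(\xi,u)$ with projection $S$, one can compute in polynomial time a quadratic system $\mathcal A'(\xi,\mu)$ with the same projection and the following property. If $S$ is locally closed, then*

$$\Lambda(\xi)=\{\mu:\mathcal A'(\xi,\mu)\text{ holds}\}$$

*is lower semicontinuous on $S$. If $S$ is not locally closed, no quadratic system of any size has projection $S$ and a lower semicontinuous solution map on $S$.*

*Proof.* **The system.** Given $\xi$ and $w>0$, consider the following conditions on $\lambda$ and $\sigma\ge0$, where $t=F_\xi(\lambda)$:

$$\sigma\lambda_0^2\ge w^N,\qquad\sigma(w^R-t)\ge w^R,\qquad\sigma\big(4t^{2-2/M}-|\nabla F_\xi(\lambda)|^2\big)\ge t^2. \tag{4.4}$$

A suitable $\sigma$ exists exactly when $\lambda_0\ne0$, $t<w^R$, and either $t=0$ or $|\nabla F_\xi(\lambda)|<2t^{1-1/M}$. In that case the suitable values form a closed half-line. We denote its least element by $\sigma_*(\xi,w,\lambda)$. When $t=0$, the third condition holds for every $\sigma$.

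Write (4.4) as a quadratic system $\mathcal Q(\xi,w,v)$ of polynomial size. The vector $v$ consists of $\lambda$, $\sigma$ and the intermediate quantities, with $t$ as its last component. We compute $t^{2-2/M}$ as a power of $t^{1/M}$, so the only denominator is $C_0(1+|\xi|^2)^2$. Thus $v$ is a continuous function of $(\xi,w,\lambda,\sigma)$, including at $w=0$.

Put $t_0=\frac12$. The system $\mathcal A'$ has blocks of variables $(V_i,\rho_i,t_i)$ for $1\le i\le K$. With $w=t_{i-1}$, block $i$ is subject to

$$\rho_i\ge0,\qquad|V_i|^2\le\rho_iw,\qquad0\le t_i\le w,\qquad wt_i=\text{the last component of }V_i.$$

For each condition on a polynomial $P(\xi,w,v)$ in $\mathcal Q$, the block is also subject to the same condition on $w^2P(\xi,w,V_i/w)$. This describes two cases.

- If $t_{i-1}=0$, the block is *inactive*. Then $V_i=0$, $t_i=0$, and $\rho_i\ge0$ is arbitrary.
- If $t_{i-1}>0$, the block is *active*. Then $V_i=t_{i-1}v_i$, where $v_i$ comes from a solution $(\lambda^i,\sigma_i)$ of (4.4) with $w=t_{i-1}$. Moreover, $t_i=F_\xi(\lambda^i)$ and $\rho_i\ge t_{i-1}|v_i|^2$.

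**The projection.** By Lemma 4.2, the numbers $t_1,\dots,t_K$ of a solution cannot all be positive. If $j$ is the first index with $t_j=0$, then $\lambda^j$ shows that $\xi\in S$, by (4.1). Conversely, for $\xi\in S$ we obtain a solution by placing a zero from (4.1) in block $1$ and leaving the other blocks inactive.

**Lower semicontinuity.** Let $S$ be locally closed, let $\bar\mu\in\Lambda(\bar\xi)$, and let $j$ be the last active block of $\bar\mu$. Bars denote the components of $\bar\mu$, so $\bar t_j=0$ and $\bar t_i>0$ for $i<j$. For $\xi\to\bar\xi$ in $S$ we construct $\mu\in\Lambda(\xi)$ with $\mu\to\bar\mu$.

For $i<j$ keep $\lambda^i=\bar\lambda^i$. Obtain $\lambda^j$ from $\bar\lambda^j$ by Lemma 4.1. Since $F_\xi(\bar\lambda^j)\to0$, we have $\lambda^j\to\bar\lambda^j$. Put $t_i=F_\xi(\lambda^i)$, so that $t_i\to\bar t_i$ for $i\le j$.

For $\xi$ near $\bar\xi$, a suitable $\sigma$ exists in each of these $j$ blocks. Indeed, the strict inequalities valid at $\bar\xi$ persist, and the gradient inequality in block $j$ comes from Lemma 4.1. Put

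$$\sigma_i=\max\{\bar\sigma_i,\ \sigma_*(\xi,t_{i-1},\lambda^i)\}.$$

The third condition in (4.4) for block $j$ asks at most that $\sigma_j\ge t_j^{2/M}/3$, and this bound tends to zero. Every other lower bound on $\sigma_i$ converges to its value at $\bar\xi$, which is at most $\bar\sigma_i$. Hence $\sigma_i\to\bar\sigma_i$ and $v_i\to\bar v_i$ for $i\le j$.

Now continue with $i=j+1,j+2,\dots$. As long as $t_{i-1}>0$, take $\lambda^i$ from Lemma 4.3 with $w=t_{i-1}$, and put $\sigma_i=2$. The lemma applies because $t_{i-1}\le t_j\to0$, and (4.2) implies (4.4) for this $\sigma_i$. By Lemma 4.2, we have $t_i=0$ for some $i$ with $j\le i\le K$. So the construction never runs out of blocks. Leave the remaining blocks inactive.

In the new active blocks, $v_i$ is bounded and $t_{i-1}\to0$. Hence $V_i\to0$ and $t_i\to0$ for all $i>j$. Finally, put $\rho_i=\max\{\bar\rho_i,\ t_{i-1}|v_i|^2\}$ in the active blocks and $\rho_i=\bar\rho_i$ in the others. Then $\rho_i\to\bar\rho_i$ for all $i$, and so $\mu\to\bar\mu$.

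**Necessity.** The solution set of a quadratic system is closed, hence locally compact. If its solution map is lower semicontinuous on $S$, its projection onto $S$ is continuous and open. It therefore maps compact neighborhoods onto compact neighborhoods. So $S$ is locally compact, that is, locally closed. □

As an application, let $\mathcal K\subset\mathbb R^q$ be a product of nonnegative orthants, second-order cones and cones of positive semidefinite matrices. Replace the constraint in (1.3) by $-g_3(x,y,z)\in\mathcal K$.

**Corollary 4.5.** *Let $f_3(x,y,\cdot)$ be convex and $g_3(x,y,\cdot)$ be $\mathcal K$-convex, both differentiable, and let $\Phi=(\nabla_zf_3,\nabla_zg_3,g_3)$ be continuous. Assume that the conic lower level has a Slater point whenever $x\in X$ and it is feasible. In time polynomial in $p+q$ one can construct a quadratic system $\mathcal A'$, depending only on $p$ and $\mathcal K$, such that replacing $z\in\psi(x,y)$ in (1.2) by $\mathcal A'(\Phi(x,y,z),\mu)$ has the following properties for $x\in X$.*

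*(i) The new feasible set projects onto the old one. A feasible point $(y,z,\mu)$ is a local, respectively global, minimizer if and only if $(y,z)$ is one for (1.2).*

*(ii) The new solution map is lower semicontinuous at a point if and only if $\psi$ is.*

*Proof.* The cone $\mathcal K$ is self-dual. As in Theorem 3.5, $z$ is optimal exactly when $-g_3\in\mathcal K$ and some $(u_0,u)\in\mathbb R_+\times\mathcal K$ of norm one satisfies

$$u_0\nabla_zf_3+(\nabla_zg_3)^\top u=0,\qquad\langle u,g_3\rangle=0.$$

Writing semidefinite matrices as Gram matrices turns this into a quadratic system of polynomial size. The set $S$ of values of $\Phi$ for which it is solvable is closed, because $(u_0,u)$ ranges over a compact set. Let $\mathcal A'$ be given by Theorem 4.4.

Fix a feasible point $(\bar x,\bar y,\bar z,\bar\mu)$ of the new problem. By lower semicontinuity of $\Lambda$, every sequence of old feasible points converging to $(\bar x,\bar y,\bar z)$ lifts to a sequence of new feasible points converging to $(\bar x,\bar y,\bar z,\bar\mu)$. Conversely, convergent sequences of new feasible points project to convergent sequences of old ones. Since $f_2$ does not involve $\mu$, both assertions follow. □

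## 5. Conclusions

Under convexity and Slater's condition, false local minimizers and the loss of stability of solution maps are defects of the KKT conditions in particular. They are not inherent in explicit optimality conditions of polynomial size. For lower levels with inequality constraints, the multipliers can be made unique and $C^k$ in the gradients and constraint values. The Aubin and lower semicontinuity assumptions on the lifted solution map, as used in [15], then become equivalent to the same assumptions on $\psi$ (for $C^2$ data in the first case). More generally, auxiliary variables of a quadratic system with a locally closed projection can be made explicit without creating false local minimizers.

These results have limits. The systems contain doubly exponentially small numbers. We do not claim that they satisfy a constraint qualification, and we derive no multiplier rule for the top level from them. We also do not know whether unique continuous multipliers of polynomial size exist for semidefinite lower levels.

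## References

[1] D. Aussel, A. Svensson, *Is pessimistic bilevel programming a special case of a mathematical program with complementarity constraints?*, J. Optim. Theory Appl., **181** (2019), 504–520.

[2] J. F. Bard, *An investigation of the linear three level programming problem*, IEEE Trans. Systems Man Cybernet., **14** (1984), 711–717.

[3] S. Basu, R. Pollack, M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, (2006).

[4] M. Benko, P. Mehlitz, *On implicit variables in optimization theory*, J. Nonsmooth Anal. Optim., **2** (2021); arXiv:2008.08677.

[5] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, (1998).

[6] P. Bürgisser, F. Cucker, *Exotic quantifiers, complexity classes, and complete problems*, Found. Comput. Math., **9** (2009), 135–170.

[7] D. D'Acunto, K. Kurdyka, *Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials*, Ann. Polon. Math., **87** (2005), 51–61.

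[8] S. Dempe, J. Dutta, *Is bilevel programming a special case of a mathematical program with complementarity constraints?*, Math. Program., **131** (2012), 37–48.

[9] S. Dempe, P. Mehlitz, *Duality-based single-level reformulations of bilevel optimization problems*, J. Optim. Theory Appl., **205** (2025).

[10] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., **47** (1974), 324–353.

[11] C. Hertrich, L. Sering, *ReLU neural networks of polynomial size for exact maximum flow computation*, Math. Program., doi:10.1007/s10107-024-02096-x; arXiv:2102.06635.

[12] L. Khachiyan, B. Kalantari, *Diagonal matrix scaling and linear programming*, SIAM J. Optim., **2** (1992), 668–672.

[13] P. Koiran, *The real dimension problem is $\mathrm{NP}_{\mathbb R}$-complete*, J. Complexity, **15** (1999), 227–238.

[14] E. Levin, J. Kileel, N. Boumal, *The effect of smooth parametrizations on nonconvex optimization landscapes*, Math. Program., **209** (2025), 63–111.

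[15] G. Li, Z. Wan, J.-W. Chen, X. Zhao, *Optimality conditions for pessimistic trilevel optimization problem with middle-level problem being pessimistic*, J. Nonlinear Sci. Appl., **9** (2016), 3864–3878.

[16] S. Mehrotra, Y. Ye, *Finding an interior point in the optimal face of linear programs*, Math. Program., **62** (1993), 497–515.

[17] R. T. Rockafellar, R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, (1998).

[18] S. Smale, *Mathematical problems for the next century*, Math. Intelligencer, **20** (1998), no. 2, 7–15.

[19] A. W. Tucker, *Dual systems of homogeneous linear relations*, in: Linear Inequalities and Related Systems, Princeton University Press, (1956), 3–18.

[20] S. A. Vavasis, Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Program., **74** (1996), 79–120.

[21] J. J. Ye, *Constraint qualifications and optimality conditions in bilevel optimization*, arXiv:1910.04072, (2019).

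[22] *Virtual extended formulations from efficient optimization*, preprint, arXiv:2612.21167, (2026).
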